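# Learnability by linear procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well a class of functions can be learned from its exact values on a random sample when the hypothesis must depend *linearly* on those values. For every class bounded by $M$, the optimal distribution-free mean square error is $V_n^2/n$, up to absolute constants and an additive term $M^2/n$. Here $V_n$ is the hereditary *vector discrepancy* of the class on $n$ points. It follows that linear learning rates, unlike the fat shattering dimension, are almost unchanged when points and functions exchange roles. We then characterize the Banach spaces whose functionals are linearly learnable at the Hilbert rate $1/n$. A space is isomorphic to a Hilbert space exactly when both it and its dual have this property, and the 2-convexified Tsirelson space shows that one of the two is not enough.

---

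Suppose that an unknown member $f$ of a class $\mathcal F$ is observed, without noise, at $n$ independent points with an unknown distribution. Mendelson [21] treated the case in which $\mathcal F$ is the unit ball of a Banach space with uniformly bounded evaluation functionals. If the space has nontrivial type, the fat shattering dimension of $\mathcal F$ is polynomially bounded. If it is a Hilbert space, there is also an explicit procedure, which solves a system of linear equations and whose output is linear in the observed values.

These two results suggest a question: *what does linearity cost outside Hilbert space, and which parameter of the class measures that cost?*

The connection between type and learning has been developed further in [22] and, recently, in [2], with no restriction on the procedure. Linear estimators are well understood in the Gaussian sequence model [9]. Ayme and Loureiro [3] analyze the best linear rule over an ellipsoid for a given distribution of the sample points, and Kamath, Montasser and Srebro [14] study the limits of learning through random linear embeddings. We know of no earlier description, up to constants, of the distribution-free linear risk of an arbitrary class.

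In the first section we show that the relevant parameter is vector discrepancy, the semidefinite relaxation used in algorithmic discrepancy theory [4]. No logarithm is lost in the comparison. For instance, the linear risk of axis-parallel boxes in $\mathbb R^d$ is of exact order $(\log n)^{2d-2}/n$. We also deduce that a class and its dual class have the same polynomial rates. For the fat shattering dimension this is false [21, Corollary 1.7].

The second section concerns linear functionals on the unit ball of a Banach space. In $L_p$, the linear sample complexity is of the order of the *sum* of the fat shattering dimension and co-dimension. We then characterize the rate $1/n$, and show that it defines a class of spaces strictly between the isomorphs of Hilbert space and the weak Hilbert spaces. The third section contains a high probability estimate and some remarks.

All spaces are real. We write $B(X)$ for the unit ball of $X$, $d(X,Y)$ for the Banach–Mazur distance, and $|\cdot|$ for Euclidean norms. For symmetric matrices, $D\preceq G$ means that $G-D$ is positive semidefinite. Throughout, $\mathcal F$ is a class of functions on a set $\Omega$, with $0<M=\sup_{f,\omega}|f(\omega)|<\infty$. The *dual class* $(\mathcal F,\Omega)$ consists of the evaluations $f\mapsto f(\omega)$. The letters $c,C$ denote positive absolute constants.

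## 1 Linear risk and Vector discrepancy

**Definition 1.1** *A linear procedure for samples of size $n$ is given by arbitrary functions $\alpha_1,\dots,\alpha_n:\Omega^{n+1}\to\mathbb R$. It returns the hypothesis*
$$g(\omega)=\sum_{i=1}^n\alpha_i(\omega_1,\dots,\omega_n,\omega)f(\omega_i).$$
*The linear risk is*
$$R_n(\Omega,\mathcal F)=\inf_\alpha\ \sup_\mu\ \sup_{f\in\mathcal F}\ \mathbb E\,\big(g(\omega)-f(\omega)\big)^2,$$
*where $\omega_1,\dots,\omega_n,\omega$ are independent with law $\mu$.*

The hypothesis need not belong to $\mathcal F$. We let $\mu$ range over finitely supported probability measures. General measures are covered by Remark 1 below.

**Definition 1.2** *The hereditary vector discrepancy of $\mathcal F$ on $n$ points is*
$$V_n(\Omega,\mathcal F)=\sup_{k\le n}\ \sup_{\omega_1,\dots,\omega_k}\ \min_{u_1,\dots,u_k}\ \sup_{f\in\mathcal F}\Big|\sum_{i=1}^kf(\omega_i)u_i\Big|,$$
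*where the $u_i$ are unit vectors in $\ell_2$.*

Restricting the $u_i$ to a line gives the usual combinatorial discrepancy. We omit $(\Omega,\mathcal F)$ when the class is understood.

**Theorem 1.3** *For every class and every $n\ge1$,*
$$\frac{V_n^2-M^2}{en}\le R_{n-1}\le\frac{13\,V_n^2}{n}.$$
*If the functions in $\mathcal F$ have a common zero, the term $M^2$ may be omitted.*

Some correction is needed in general, since constant functions are learned exactly from one observation.

The proof uses the classical leave-one-out principle [10] and two lemmas. For $\vec\omega\in\Omega^k$ let $f(\vec\omega)=(f(\omega_i))_{i\le k}$, and let $\mathcal G(\vec\omega)$ be the closed convex hull of the matrices $f(\vec\omega)f(\vec\omega)^T$, $f\in\mathcal F$. This set is compact. The first lemma is the dual description of vector discrepancy used by Matoušek [19].

**Lemma 1.4** *$V_n^2$ is the supremum of $\operatorname{tr}D$ over the diagonal matrices $D$ with positive diagonal entries such that $D\preceq G$ for some $G\in\mathcal G(\vec\omega)$, $\vec\omega\in\Omega^k$, $k\le n$.*

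**Proof:** If $U$ is the Gram matrix of unit vectors $u_i$, then
$$\sup_f\Big|\sum f(\omega_i)u_i\Big|^2=\max_{G\in\mathcal G(\vec\omega)}\operatorname{tr}GU.$$
If $D\preceq G$, then $\operatorname{tr}D=\operatorname{tr}DU\le\operatorname{tr}GU$. This gives one inequality.

Conversely, fix $\vec\omega$ and let $v=\min_U\max_G\operatorname{tr}GU$. By the minimax theorem, $v=\min_U\operatorname{tr}GU$ for some $G$. This semidefinite program is strictly feasible, so duality gives a real diagonal $D\preceq G$ with $\operatorname{tr}D=v$. Deleting the points with $D_{ii}\le0$ preserves the matrix inequality and does not decrease the trace. ■

The second lemma is the main step. It is a weighted form of an argument of Bourgain and Szarek [6]. We use Pajor's version of the Sauer–Shelah lemma [26]: a set $A\subset\{-1,1\}^k$ shatters at least $|A|$ subsets of $\{1,\dots,k\}$. This lets us treat distances of all sizes at once, and so avoid a logarithmic loss.

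**Lemma 1.5** *Let $\vec\omega\in\Omega^k$, $k\le n$, and let $G\in\mathcal G(\vec\omega)$ be the Gram matrix of vectors $v_1,\dots,v_k$. If $\rho_i$ is the distance from $v_i$ to $\operatorname{span}\{v_j:j\ne i\}$, then*
$$\sum_{i=1}^k\rho_i^2\le4\pi V_n^2 .$$

**Proof:** Let $z_i$ be the component of $v_i$ orthogonal to the other vectors. Then $|z_i|=\rho_i$ and $\langle z_i,v_j\rangle=\rho_i^2\delta_{ij}$. Put $w=\sum\rho_i^2$, and assume $w>0$. The mean of $|\sum\varepsilon_iz_i|^2$ over all choices of signs is $w$. Hence the set
$$A=\Big\{\varepsilon\in\{-1,1\}^k:\ \Big|\sum\varepsilon_iz_i\Big|^2\le2w\Big\}$$
has more than $2^{k-1}$ elements. By Pajor's lemma, $A$ shatters two complementary subsets of $\{1,\dots,k\}$. One of them, $I$, satisfies $\sum_{i\in I}\rho_i^2\ge w/2$.

Given reals $(t_i)_{i\in I}$, choose $\varepsilon\in A$ with $\varepsilon_it_i=|t_i|$ on $I$. Then
$$\sum_{i\in I}\rho_i^2|t_i|=\Big\langle\sum_{i=1}^k\varepsilon_iz_i,\sum_{i\in I}t_iv_i\Big\rangle\le\sqrt{2w}\,\Big|\sum_{i\in I}t_iv_i\Big|.\tag{1.1}$$
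Choose unit vectors $(u_i)_{i\in I}$ with $\sup_f|\sum_If(\omega_i)u_i|\le V_n$, and let $(t_i)$ be centered Gaussian variables with covariance $\langle u_i,u_j\rangle$. We have $\mathbb E|t_i|=\sqrt{2/\pi}$ and
$$\mathbb E\Big|\sum_{i\in I}t_iv_i\Big|^2=\sum_{i,j\in I}G_{ij}\langle u_i,u_j\rangle\le V_n^2.$$
Taking expectations in (1.1) gives $\sqrt{2/\pi}\,w/2\le\sqrt{2w}\,V_n$, which is the assertion. ■

**Proof of Theorem 1.3:** Fix $\vec\omega\in\Omega^n$, and let $H$ range over the $n\times n$ matrices with ones on the diagonal. The function $\operatorname{tr}HGH^T$ is convex in $H$ and affine in $G$, so the minimax theorem gives
$$\inf_H\sup_f|Hf(\vec\omega)|^2=\sup_{G\in\mathcal G(\vec\omega)}\inf_H\operatorname{tr}HGH^T.$$
If $G$ is the Gram matrix of $(v_i)$, then $\operatorname{tr}HGH^T=\sum_i|\sum_jH_{ij}v_j|^2$, whose minimum over $H$ is $\sum\rho_i^2$. Since $4\pi<13$, Lemma 1.5 provides a matrix $H(\vec\omega)$ with unit diagonal such that
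$$\sup_f|H(\vec\omega)f(\vec\omega)|^2<13V_n^2.\tag{1.2}$$
Replace $H(\vec\omega)$ by the average of $P^{-1}H(P\vec\omega)P$ over all permutations $P$ of the coordinates. This preserves the diagonal and, by convexity, (1.2). It also ensures that $H(P\vec\omega)=PH(\vec\omega)P^{-1}$.

Given a sample $\omega_1,\dots,\omega_{n-1}$, define
$$g(\omega_n)=-\sum_{j<n}H_{nj}(\vec\omega)f(\omega_j).$$
The error $f(\omega_n)-g(\omega_n)$ is the last coordinate of $H(\vec\omega)f(\vec\omega)$. When the $\omega_i$ are independent with law $\mu$, the $n$ coordinates of this vector are identically distributed. The upper bound now follows from (1.2).

For the lower bound, take $\vec\omega\in\Omega^k$ and $D\preceq G$ as in Lemma 1.4. Since $G$ is invertible, the points are distinct and none is a common zero. Let $\mu$ give mass $1/n$ to each of $\omega_2,\dots,\omega_k$ and the remaining mass to $\omega_1$.

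The error of any linear procedure has the form $\langle b,f(\vec\omega)\rangle$, where the random vector $b\in\mathbb R^k$ does not depend on $f$. If the test point is $\omega_i$ and the sample misses it, then $b_i=1$. For $i\ge2$ this event has probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. Therefore
$$\sup_f\mathbb E\langle b,f(\vec\omega)\rangle^2\ge\mathbb E\,b^TGb\ge\sum_iD_{ii}\,\mathbb Eb_i^2\ge\frac{\operatorname{tr}D-D_{11}}{en}.$$
Since $D_{11}\le G_{11}\le M^2$, Lemma 1.4 gives the lower bound. If there is a common zero, give mass $1/n$ to every $\omega_i$ and put the remainder on that zero. Then $D_{11}$ is not lost. ■

**Remark 1** *Suppose that $\mathcal F$ consists of measurable functions and has a countable subclass which is dense for pointwise convergence. Before averaging, take $H(\vec\omega)$ to be the first rational matrix with unit diagonal, in a fixed enumeration, which satisfies (1.2). The procedure is then measurable, and the upper bound holds for every probability measure.*

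**Corollary 1.6** *For every class and every $n\ge1$,*
$$R_{n-1}(\mathcal F,\Omega)\le\frac Cn\sum_{k=1}^n\Big(R_{k-1}(\Omega,\mathcal F)+\frac{M^2}k\Big).$$
*In particular, for $0<\beta<1$, a class has linear risk $O(n^{-\beta})$ if and only if its dual class does.*

To prove this we compare $V_n$ with a quantity which is the same for both classes, namely
$$\Gamma_n=\sup\big\{|\det(f_l(\omega_i))_{l,i\le n}|^{1/n}:\ f_l\in\mathcal F,\ \omega_i\in\Omega\big\}.$$
Determinant bounds for discrepancy originate in [18]. The following estimates are essentially known (see [19], [20], and especially Jiang and Reis [11]), and we include their short proof.

**Lemma 1.7** *For every $n$,*
$$\frac{\Gamma_n^2}{4\pi e}\le V_n^2\le e\sum_{k=1}^n\frac{\Gamma_k^2}k.$$

**Proof:** Let $A=(f_l(\omega_i))$ be an $n\times n$ matrix, and realize $G=\frac1nA^TA\in\mathcal G(\vec\omega)$ as a Gram matrix. By Lemma 1.5, among any $k$ of its vectors there is one whose squared distance to the span of the other $k-1$ is at most $4\pi V_n^2/k$. Removing such vectors one at a time gives
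$$n^{-n}(\det A)^2=\det G\le(4\pi V_n^2)^n/n!.$$
Since $n!\ge(n/e)^n$, the first inequality follows.

Now let $D\preceq G$ be as in Lemma 1.4, ordered so that $D_{11}\ge D_{22}\ge\cdots$. Let $G_k$ be the leading $k\times k$ block of $G$. The Cauchy–Binet formula, applied to convex combinations of the matrices $f(\vec\omega)f(\vec\omega)^T$, gives $\det G_k\le\Gamma_k^{2k}/k!$. Since $D_{kk}^k\le\det G_k$, we get $D_{kk}\le e\Gamma_k^2/k$. Summing over $k$ proves the second inequality. ■

**Proof of Corollary 1.6:** By Lemma 1.7,
$$V_n(\mathcal F,\Omega)^2\le4\pi e^2\sum_{k\le n}\frac{V_k(\Omega,\mathcal F)^2}{k}.$$
Apply Theorem 1.3 on both sides. ■

**Example – Haar functions:** The last assertion of Corollary 1.6 fails for $\beta=1$. Let $\mathcal F$ consist of the $\{0,\pm1\}$-valued Haar functions $h_I$ on $[0,1)$, a familiar example in discrepancy theory [16]. Alternating signs along the line give $V_n\le2$, so $R_n=O(1/n)$.

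In the dual class, take the $2^m-1$ points $h_I$ with $|I|>2^{-m}$. The matrix $G=(\int h_Ih_J)$ is diagonal and has trace $m$. By Lemma 1.4, Theorem 1.3 and Corollary 1.6, the dual risk is of order $(\log n)/n$.

For upper bounds on $V_n$ we use the next lemma. For the full sum it is Nikolov's vector Komlós theorem [25]. Online variants are studied in [8].

**Lemma 1.8** *Let $y_1,\dots,y_n$ lie in the unit ball of a finite dimensional Euclidean space $E$. There are unit vectors $u_i\in\ell_2$ such that, for all $w\in E$ and $0\le s<t\le n$,*
$$\Big|\sum_{s<i\le t}\langle w,y_i\rangle u_i\Big|\le|w|.$$

**Proof:** Start with a linear isometry $J_0:E\to\ell_2$. Given an isometry $J_{i-1}$, take a unit vector $h$ orthogonal to its range and put
$$u_i=-J_{i-1}y_i+\sqrt{1-|y_i|^2}\,h,\qquad J_iw=J_{i-1}w+2\langle w,y_i\rangle u_i.$$
Then $|u_i|=1$ and $\langle J_{i-1}w,u_i\rangle=-\langle w,y_i\rangle$, so $J_i$ is again an isometry. The sum in question equals $(J_tw-J_sw)/2$. ■

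For a matrix $A$, let $\gamma_2(A)$ be the least $\gamma$ such that $A_{li}=\langle w_l,y_i\rangle$ with $|w_l|\le\gamma$ and $|y_i|\le1$. Matoušek, Nikolov and Talwar [20] proved that a matrix $A=(f_l(\omega_i))$ of rank at most $n$ satisfies $\gamma_2(A)\le C\log(2n)\max_{k\le n}\Gamma_k$. By Lemma 1.7, for every such matrix,
$$\gamma_2(A)\le C\log(2n)\,V_n.\tag{1.3}$$

**Example – Boxes:** Let $\mathcal F$ consist of the indicators of axis-parallel boxes in $\mathbb R^d$, $d\ge2$. Then, for large $n$ and with constants depending on $d$,
$$R_n\asymp\frac{(\log n)^{2d-2}}n .$$
Indeed, given $n$ points, replace their coordinates by ranks and let $L=\lceil\log_2n\rceil+1$. Each rank lies in $L$ dyadic intervals, and each interval of ranks is a disjoint union of at most $2L$ of them. Thus the indicator of a box in the first $d-1$ coordinates, evaluated at the $i$-th point, has the form $\langle w,y_i\rangle$ with $|y_i|^2=L^{d-1}$ and $|w|^2\le(2L)^{d-1}$. Order the points by their last coordinate. Lemma 1.8 gives $V_n\le(\sqrt2L)^{d-1}$.

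On the other hand, the incidence matrix of boxes on the grid $\{1,\dots,N\}^d$ has $\gamma_2$ norm at least $(c\log N)^d$ [20]. By (1.3), $V_n$ is therefore of order $(\log n)^{d-1}$, and Theorem 1.3 applies. Without the linearity requirement the risk is $O(d/n)$ [10].

## 2 Banach spaces and the Hilbert rate

In this section $X$ is an infinite dimensional Banach space, $\Omega=B(X)$ and $\mathcal F=B(X^*)$. We write $R_n(X)$ and $V_n(X)$. The origin is a common zero, so
$$R_{n-1}(X)\asymp V_n(X)^2/n.\tag{2.1}$$
Since $V_n(X)\ge1$, no space has a better rate than $1/n$. By Goldstine's theorem, the linear risk of the dual class is $R_n(X^*)$. Set
$$d_n(X)=\sup\{d(E,\ell_2^n):E\subset X,\ \dim E=n\}.$$

**Corollary 2.1** *For every $n$,*
$$\frac{c\,d_n(X)^2}{n\log^2(2n)}\le R_{n-1}(X)\le\frac{13\,d_n(X)^2}{n}.$$
*Moreover, $R_n(X)\to0$ if and only if $X$ has nontrivial type. If $1<p<\infty$ and $q=\max\{p,\frac p{p-1}\}$, then $R_n(L_p)\asymp n^{-2/q}$.*

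**Proof:** Lemma 1.8 gives $V_n(X)\le d_n(X)$. If $\dim E=n$, the matrices $(x_l^*(x_i))$ with $x_i\in B(E)$ and $x_l^*\in B(X^*)$ have rank at most $n$, and the supremum of their $\gamma_2$ norms is $d(E,\ell_2^n)$. The displayed bounds follow from (1.3) and Theorem 1.3.

If $X$ has nontrivial type, then $d_n(X)=o(\sqrt n)$ by the Milman–Wolfson theorem [23]. Otherwise $X$ contains almost isometric copies of every $\ell_1^n$, so $B(X^*)$ realizes all the vectors in $\{-\frac12,\frac12\}^n$ on some $n$ points. Averaging gives $G=I/4$, and $V_n(X)^2\ge n/4$.

For $L_p$, Lewis [15] proved that $d_n^2\le n^{1-2/q}$. For the lower bound we may assume that $n$ is a power of two and work in $\ell_p^n$. If $p\le2$, take the unit vectors as points and average over the functionals $n^{-1/q}(\pm1,\dots,\pm1)$. If $p>2$, take the rows of a Hadamard matrix, multiplied by $n^{-1/q}$, and average over the coordinate functionals. In both cases $G=n^{-2/q}I$, so $V_n^2\ge n^{1-2/q}$. ■

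By [21, Theorem 1.5], the fat shattering dimension and co-dimension for $L_p$ are of orders $\varepsilon^{-2}$ and $\varepsilon^{-q}$, in one order or the other. The sample size needed for linear risk $\varepsilon^2$ is therefore of order
$$VC_\varepsilon+COVC_\varepsilon .$$
For $p>2$ the fat shattering dimension has the same order as in Hilbert space, and it is the co-dimension that governs linear procedures.

The logarithm in Corollary 2.1 hides what happens at the rate $1/n$. To study that rate we recall some notions. For $T:X\to\ell_2$, the 2-summing norm $\pi_2(T)$ is the least constant such that
$$\sum|Tx_i|^2\le\pi_2(T)^2\sup_{|b|\le1}\Big\|\sum b_ix_i\Big\|^2$$
for all finite families $(x_i)$. The approximation numbers are $a_k(T)=\inf\{\|T-L\|:\operatorname{rank}L<k\}$.

The space $X$ is a *weak Hilbert space* if $\sup_n\Gamma_n<\infty$. This is one of Pisier's equivalent definitions. Such spaces are reflexive, and their duals are weak Hilbert [27]. Johnson and Pisier [13] proved that for each of them there is an integer $K$ such that every $k$-dimensional subspace is fixed pointwise by an operator on the space of norm at most $K$ and rank at most $Kk$.

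**Theorem 2.2** *$R_n(X)=O(1/n)$ if and only if there is a constant $K_X$ such that every 2-summing $T:X\to\ell_2$ satisfies*
$$\sum_{k=1}^\infty a_k(T)^2\le K_X\,\pi_2(T)^2.\tag{2.2}$$
*In that case $X$ is a weak Hilbert space.*

We first restate Lemma 1.4 in terms of operators.

**Lemma 2.3** *$V_n(X)^2$ is the supremum of $\sum_{i\le n}|Tx_i|^2$ over all $x_1,\dots,x_n\in B(X)$ and all $T:X\to\ell_2$ such that $\pi_2(T)\le1$ and the $Tx_i$ are pairwise orthogonal.*

**Proof:** Given such $T$ and $(x_i)$, Pietsch's domination theorem provides a probability measure $\nu$ on $B(X^*)$ with $|Tx|^2\le\int x^*(x)^2d\nu$. The matrix $G=(\int x^*(x_i)x^*(x_j)\,d\nu)$ belongs to $\mathcal G(\vec x)$ and dominates $\operatorname{diag}(|Tx_i|^2)$. Discard the indices with $Tx_i=0$ and apply Lemma 1.4.

Conversely, let $D\preceq G$ be as in that lemma. By compactness and Carathéodory's theorem, $G$ is a finite convex combination $\sum_l\lambda_l\big(x_l^*(x_i)x_l^*(x_j)\big)_{i,j}$. The operator $T_0x=(\sqrt{\lambda_l}\,x_l^*(x))_l$ has $\pi_2(T_0)\le1$. Since $D\preceq G$, there is a contraction sending each $T_0x_i$ to $\sqrt{D_{ii}}\,e_i$. Its composition with $T_0$ is the required $T$. ■

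We shall also use the following observation. If $h_1,\dots,h_{2k}$ are orthonormal and $\dim W\le k$, then
$$\max_{i\le2k}\operatorname{dist}(h_i,W)^2\ge\tfrac12,\tag{2.3}$$
because the squared lengths of the projections of the $h_i$ onto $W$ sum to at most $k$.

**Proof of Theorem 2.2:** Assume (2.2). Take $T$ and $(x_i)$ as in Lemma 2.3, and arrange $t_i=|Tx_i|$ in nonincreasing order. By (2.3), $t_{2k}^2\le2a_k(T)^2$. Hence
$$\sum t_i^2\le t_1^2+2\sum_kt_{2k}^2\le1+4K_X,$$
and (2.1) gives $R_n(X)=O(1/n)$.

Conversely, suppose that $V=\sup_nV_n(X)<\infty$. By Lemma 1.7, $X$ is a weak Hilbert space. Let $\pi_2(T)\le1$, and let $c_k$ be the infimum of $\|T|_Y\|$ over closed subspaces $Y$ of codimension less than $k$.

Choose $x_k\in B(X)$ inductively so that $Tx_k$ is orthogonal to $Tx_1,\dots,Tx_{k-1}$ and $|Tx_k|\ge c_k/2$. This is possible because orthogonality imposes only $k-1$ linear conditions. Lemma 2.3 gives $\sum c_k^2\le4V^2$.

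Let $Y$ have codimension less than $k$. Apply the Johnson–Pisier theorem to $Y^\perp\subset X^*$. By reflexivity, we obtain $U:X\to X$ with $\|U\|\le K$ and $\operatorname{rank}U<Kk$, such that $U^*$ is the identity on $Y^\perp$. Then $I-U$ maps $X$ into $Y$, so
$$\|T-TU\|\le(1+K)\|T|_Y\|.$$
Thus $a_{Kk}(T)\le(1+K)c_k$. Since the $a_k(T)$ are nonincreasing and at most 1,
$$\sum_ka_k(T)^2\le K+4K(1+K)^2V^2.\qquad■$$

**Theorem 2.4** *$X$ is isomorphic to a Hilbert space if and only if both $R_n(X)$ and $R_n(X^*)$ are $O(1/n)$.*

We use a theorem of Johnson, König, Maurey and Retherford [12]: a complex Banach space on which every nuclear operator has absolutely summable eigenvalues is isomorphic to a Hilbert space.

**Proof:** One direction follows from Corollary 2.1. For the other, Theorem 2.2 shows that $X$ is reflexive and that both $X$ and $X^*$ satisfy (2.2).

Let $N$ be a nuclear operator on the complexification of $X$. After separating real and imaginary parts and normalizing, we may write
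$$N=\sum_j\lambda_j\theta_j\,x_j^*\otimes x_j,$$
where $\lambda_j\ge0$, $\sum\lambda_j\le1$, $|\theta_j|=1$, $x_j\in B(X)$ and $x_j^*\in B(X^*)$. Define
$$T_1x=(\sqrt{\lambda_j}\,x_j^*(x))_j,\qquad T_2x^*=(\sqrt{\lambda_j}\,x^*(x_j))_j.$$
Both operators are 2-summing, so their approximation numbers are square summable. Since $a_{2k-1}(T_1T_2^*)\le a_k(T_1)a_k(T_2)$, the operator $T_1T_2^*$ on $\ell_2$ is of trace class.

After complexification, $N=T_2^*\Theta T_1$ with $\Theta=\operatorname{diag}(\theta_j)$. Its nonzero eigenvalues, with multiplicities, are those of the trace class operator $\Theta T_1T_2^*$. They are absolutely summable by Weyl's inequality, and the quoted theorem applies. ■

Next we show that the condition on $X$ alone does not suffice. Let $\mathcal T^{(2)}$ be the 2-convexified Tsirelson space, a weak Hilbert sequence space which contains no isomorphic copy of $\ell_2$ ([7], [27]).

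**Theorem 2.5** *$R_n(\mathcal T^{(2)})=O(1/n)$.*

We need two known properties of $X=\mathcal T^{(2)}$. Let $Q_r$ be the projection which erases the first $r$ coordinates. For a suitable equivalent norm, there is a constant $K\ge1$ such that:

1. $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+K\|y\|^2$ for all $x,y\in X$.
2. For every $r$, $\|Q_r\|\le K$, and every subspace of $Q_rX$ of dimension at most $2^{2^r}$ is $K$-isomorphic to a Euclidean space.

The first holds because a 2-convex lattice with finite concavity can be renormed to have modulus of smoothness of power type 2 [17, 1.d.8 and 1.f.1]. The second is a special case of the estimates for Tsirelson's space in terms of the fast growing hierarchy ([5], [7]; see also [24]). Renorming changes $R_n(X)$ by at most a constant factor.

Fix $T$ and $x_1,\dots,x_n$ as in Lemma 2.3, and put $x_i=0$ for $i>n$. Write $Tx_i=t_ih_i$, where $(h_i)$ is orthonormal and, after reordering, $1\ge t_1\ge t_2\ge\cdots\ge0$. We must bound $\sum t_i^2$ by a constant. The next lemma deals with one long range of indices.

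**Lemma 2.6** *Let $m\le2^{2^r}$, and let $Y\subset X$ have codimension at most $r$. There are at most $m$ vectors $z_l\in Y$ such that $\|\sum b_lz_l\|\le|b|$ for every $b$, and*
$$\sum_{4r+1<i\le m}t_i^2\le4K^4\sum_l|Tz_l|^2 .$$

**Proof:** Put $y_i=Q_rx_i$ and $E=\operatorname{span}\{y_i:i\le m\}$. Give $E$ a Euclidean norm with $\|y\|\le|y|_E\le K\|y\|$, so that $|y_i|_E\le K^2$. Let $(z_l)$ be an orthonormal basis of $E\cap Y$, and let $E_0$ be the orthogonal complement of $E\cap Y$ in $E$. The space
$$W=T(E_0)+T(I-Q_r)X$$
has dimension at most $2r$. Let $P$ be the orthogonal projection of $\ell_2$ with kernel $W$, and put $A=PT|_E$. Then $Ay_i=t_iPh_i$. Since $A$ vanishes on $E_0$, its singular values satisfy
$$\sum_js_j(A)^2\le\sum_l|Tz_l|^2.$$

As long as $4r+2j\le m$, use (2.3) to choose $i_j\le4r+2j$ such that $h_{i_j}$ has distance at least $1/\sqrt2$ from $W+\operatorname{span}\{h_{i_1},\dots,h_{i_{j-1}}\}$. Estimating the volume of the parallelepiped spanned by $Ay_{i_1},\dots,Ay_{i_k}$ from below and from above, we get
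$$\prod_{j\le k}\frac{t_{4r+2j}}{\sqrt2}\le\prod_{j\le k}K^2s_j(A)\qquad\text{whenever }4r+2k\le m.$$
For nonincreasing nonnegative sequences, domination of all partial products implies domination of the sums of squares (Weyl's lemma). Hence
$$\sum_{4r+1<i\le m}t_i^2\le2\sum_{j\ge1,\ 4r+2j\le m}t_{4r+2j}^2\le4K^4\sum_js_j(A)^2.\qquad■$$

**Proof of Theorem 2.5:** Put
$$r_1=10,\qquad r_{j+1}=(3r_j)^{10r_j},\qquad m_j=4r_j+1.$$
Then $m_{j+1}\le2^{2^{r_j}}$. We treat odd and even $j$ separately. At stage $j$ we apply Lemma 2.6 with $r=r_j$, $m=m_{j+1}$ and a subspace $Y_j$, and denote by $Z_j$ the span of the vectors obtained. Take $Y_1=Y_2=X$.

For $j\ge3$, the space $Z=Z_{j-2}+Z_{j-4}+\cdots$ has dimension at most $2m_{j-1}\le10r_{j-1}$. Its unit sphere therefore has a $(1/r_{j-1})$-net with at most $r_j$ elements. Choose a norming functional for each element of the net, and let $Y_j$ be the intersection of their kernels.

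Let $x\in Z$ and $y\in Y_j$. There is a multiple $x'$ of a net point with $\|x'\|=\|x\|$ and $\|x-x'\|\le\|x\|/r_{j-1}$. A norming functional of $x'$ vanishes on $y$, so $\|x'-y\|\ge\|x'\|$. Property 1 then gives $\|x'+y\|^2\le\|x\|^2+K\|y\|^2$, and consequently
$$\|x+y\|^2\le\Big(1+\frac1{r_{j-1}}\Big)^2\big(\|x\|^2+K\|y\|^2\big).$$
Since $\prod_j(1+1/r_j)^2\le2$, induction shows that
$$\Big\|\sum_jw_j\Big\|^2\le2K\sum_j\|w_j\|^2$$
for finite sums of vectors $w_j\in Z_j$ with indices of the same parity.

Thus the family of all vectors $z$ produced at the stages of one parity satisfies $\|\sum b_zz\|^2\le2K|b|^2$. As $\pi_2(T)\le1$, we get $\sum_z|Tz|^2\le2K$. By Lemma 2.6, the ranges $m_j<i\le m_{j+1}$ of that parity contribute at most $8K^5$ to $\sum t_i^2$. Adding both parities and the first $m_1=41$ indices gives
$$\sum_it_i^2\le41+16K^5.$$
The theorem follows from Lemma 2.3 and (2.1). ■

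By Theorem 2.4, the dual of $\mathcal T^{(2)}$ does not have linear risk $O(1/n)$, although it is a weak Hilbert space. Hence both of the following implications are strict:
$$X\text{ is isomorphic to a Hilbert space}\ \Longrightarrow\ R_n(X)=O(1/n)\ \Longrightarrow\ X\text{ is weak Hilbert}.$$

## 3 Concluding Remarks

We have measured the error in expectation, whereas [21] works with a confidence parameter. The upper bound of Theorem 1.3 passes to that setting by the averaging method of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1], which preserves linearity.

For $n\le m<2n$, let $g_m$ be the hypothesis of Theorem 1.3 built from the first $m$ sample points, and let $\bar g$ be the average of these $n$ hypotheses. We claim that for every $f$ and $\mu$, with probability at least $1-\delta$,
$$\int(\bar g-f)^2d\mu\le\frac{52\,V_{2n}^2\log(e/\delta)}n.\tag{3.1}$$
Put $\Lambda=13V_{2n}^2$, $L_m=\int(g_m-f)^2d\mu$ and $\xi_m=(g_m-f)^2(\omega_{m+1})/\Lambda$. By (1.2), $0\le\xi_m\le1$. Given $\omega_1,\dots,\omega_m$, the mean of $\xi_m$ is $L_m/\Lambda$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
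$$\mathbb E\exp\sum_m\Big(\frac{L_m}{2\Lambda}-\xi_m\Big)\le1.$$
Now condition on the unordered sample $\{\omega_1,\dots,\omega_{m+1}\}$ and on all later points. This determines $\xi_{m+1},\xi_{m+2},\dots$, and by (1.2) the conditional mean of $\xi_m$ is at most $1/n$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp\sum\xi_m\le e^2$. The Cauchy–Schwarz inequality yields $\mathbb E\exp\big(\sum L_m/(4\Lambda)\big)\le e$, and (3.1) follows from Markov's inequality and convexity. We do not claim that the dependence on $\delta$ is optimal for every class.

Theorem 2.4 has no analogue for arbitrary classes. For the indicators of the half-lines $[a,\infty)$, alternating signs give $V_n=1$ both for the class and for its dual, so both have linear risk $O(1/n)$. The $\gamma_2$ norms of the corresponding triangular matrices are unbounded [20]. Hence this class lies in no ball of a Hilbert space with a bounded reproducing kernel.

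Finally, $\mathcal T^{(2)}$ has type 2, and our proof of Theorem 2.5 uses the stronger property of 2-smoothness. We do not know whether $R_n(X)=O(1/n)$ forces type 2, nor whether every weak Hilbert space of type 2 attains this rate.
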